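\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\rlb}{\rho^{\rm lb}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\fAND}{\mathrm{AND}}
\newcommand{\fXOR}{\mathrm{XOR}}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\begin{document}

\title{Limits of the Minimum HGR Correlation Principle:\\ Worst-Case Gap, Hardness and Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

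\begin{abstract}
How far can the minimum Hirschfeld-Gebelein-R\'enyi (HGR) correlation under given pairwise marginals be from the additive lower bound of Farnia, Razaviyayn, Kannan and Tse, and can an efficient algorithm do better? We consider a binary label and $p$ features over an alphabet of size $m$, with $p$ above an absolute constant. For balanced labels, we show that the worst-case ratio of the minimum to the bound is $(\Theta(p))^{(m-1)p/4}$. For every fixed $m$, we then show that it is NP-hard, even given a feasible distribution, to distinguish marginals whose minimum is $1$ from marginals for which the bound is tight and at most $(cp)^{-(m-1)p/4}$, where $c>0$ is absolute. So unless ${\rm P}={\rm NP}$, no polynomial-time bound improves the worst-case ratio by more than the constant in its base, and tightness cannot be tested in polynomial time, contrary to an earlier claim. For balanced data sets of $n$ points the ratio is at most $\sqrt n$, and achieving $n^{1/2-\epsilon}$ is NP-hard. Finally, when both labels have probability at least $1/3$, estimating the minimum to within $1/4$ takes $p^{\Theta(m^2p^2)}$ samples in the worst case, although $O(m^p)$ samples suffice to learn the whole joint distribution to constant accuracy.
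\end{abstract}

\section{Introduction}
The HGR maximal correlation \cite{hirschfeld,gebelein,renyi} of a feature vector $\bX=(X_1,\ldots,X_p)$ and a label $Y$ is
\begin{equation}\label{eq:hgr}
\rho(\bX,Y)\triangleq\sup_{f,g}\;\E[f(\bX)g(Y)],
\end{equation}
where $f(\bX)$ and $g(Y)$ have mean zero and variance one. It vanishes exactly when $\bX$ and $Y$ are independent. For a nonconstant binary label, it equals one exactly when $Y$ is a function of $\bX$.

Suppose that only the pairwise marginals of $(X_1,\ldots,X_p,Y)$ are known. Farnia, Razaviyayn, Kannan and Tse \cite{frkt} proposed to fit the distribution of least HGR correlation having these marginals, in analogy with the minimum mutual information principle \cite{gt}. We write $\rho^*$ for the least value. The proposal led to the R\'enyi classifier \cite{rft} and to a minimax approach to supervised learning \cite{ft}. Its computational basis is the lower bound $\rlb\le\rho^*$ obtained by restricting $f$ in \eqref{eq:hgr} to \emph{additive} functions $\sum_i f_i(X_i)$. This bound is computed by least squares. It is shown in \cite{frkt} to be tight exactly when some distribution with the given marginals has an additive conditional expectation, and to be tight near the uniform distribution. An example with two features shows that it is not always tight. As far as we know, the possible size of the gap has not been determined, and this leads to the following question.

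\smallskip
\noindent{\bf Question:} How large can $\rho^*/\rlb$ be, and how much of this gap can be recovered with limited computation or limited data?
\smallskip

Some general obstacles are known. Deciding whether pairwise marginals are realizable is NP-hard \cite{pitowsky}, fitting the maximum entropy model is hard even for realizable marginals \cite{bgs}, and three-way tables over growing alphabets with fixed two-way margins can be arbitrarily complicated \cite{do}. These results do not bound $\rho^*/\rlb$ or give an approximation threshold for $\rho^*$. Our examples build on the ill-conditioned $0/1$ matrices of H\aa stad \cite{hastad} and Alon and V\~u \cite{av}. A distribution on the rows of such a matrix need not be determined by its pairwise marginals. The main step is to enforce this with only $O(p^{0.9})$ extra features while keeping the ill-conditioning.

In Section~\ref{sec:gap} we show that, for balanced binary labels, alphabet size $m$ and large $p$, the largest ratio is $(\Theta(p))^{(m-1)p/4}$. In Section~\ref{sec:hard} we show that, for fixed $m$, this is also the NP-hardness threshold for approximating $\rho^*$, up to the constant in the base. There we also treat empirical marginals and correct the tightness test of \cite[Theorem~4]{frkt}. In Section~\ref{sec:samples} we show that, for labels that are roughly balanced, the worst-case number of samples needed to estimate $\rho^*$ is $p^{\Theta(m^2p^2)}$. Pairwise marginals are used in order to avoid estimating the joint distribution, but in the worst case $\rho^*$ is much harder to estimate than the joint distribution itself.

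\section{Minimum HGR correlation: gap of the additive bound}\label{sec:gap}
Let $\bbX=\{0,\ldots,m-1\}$ with $m\ge2$, and put $q=m-1$. We consider distributions $\bbP$ of $(\bX,Y)\in\bbX^p\times\{-1,1\}$ with $Y$ nonconstant, and call $\bbP$ \emph{balanced} if $\E Y=0$. Let $\cC(\bbP)$ be the class of distributions with the same pairwise marginals as $\bbP$, so that $\rho^*(\bbP)=\min_{\bbQ\in\cC(\bbP)}\rho(\bbQ)$. If $\ell(\bX)$ is the orthogonal projection of $Y$ onto the additive functions, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:var}
\rho^2=\frac{\Var(\E[Y|\bX])}{\Var(Y)},\qquad (\rlb)^2=\frac{\Var(\ell)}{\Var(Y)}.
\end{equation}
The expectation of a product of two additive functions of $(\bX,Y)$ is constant on $\cC(\bbP)$, and hence so is $\rlb$. Throughout, $c=2^{-17}$ and $p_0$ is a sufficiently large absolute constant. The constants implicit in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

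We first bound the gap from above. We use a Hoffman-type proximity lemma, whose proof is standard; compare \cite[Theorem~3.1]{dnv}.

\begin{lem}\label{lem:prox}
Let $M$ be a $0/1$ matrix of rank at most $r$ with at most $s$ ones per column, $s\ge1$, and let $K=(r+1)s^{r/2}$. Suppose that $Mv=0$ and $0\le\delta\le|v|$ entrywise. Then there is a vector $u$ with $Mu=0$ and $\|u\|_1\le K\|\delta\|_1$ such that $u_xv_x\ge0$ and $\delta_x\le|u_x|\le|v_x|$ for all $x$.
\end{lem}
\begin{proof}
A kernel vector $\chi$ of minimal nonempty support has at most $r+1$ nonzero entries, which are proportional to minors of $M$ up to sign. By Hadamard's inequality, $\|\chi\|_1\le K|\chi_x|$ whenever $\chi_x\ne0$. Write $v=\sum_k\chi^k$ as a sum of such vectors whose nonzero entries have the signs of the corresponding entries of $v$. This is the conformal circuit decomposition \cite[Lemma~2.1]{env}. Let $t_x=\delta_x/|v_x|$ on the support of $v$, let $\theta_k$ be the largest $t_x$ on the support of $\chi^k$, and put $u=\sum_k\theta_k\chi^k$. The entrywise conditions hold, and
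\[
\|u\|_1\le K\sum_k\sum_xt_x|\chi^k_x|=K\|\delta\|_1.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:upper}
Let $\pi=\min_y\bbP(Y=y)>0$. Then
\[
(\rho^*)^2\le\Big(1+\frac{(qp+2)\,p^{(qp+1)/2}}{8\pi}\Big)(\rlb)^2 .
\]
In particular, $\rho^*\le(2p)^{qp/4}\rlb$ if $\bbP$ is balanced and $p\ge p_0$.
\end{thm}
\begin{proof}
Let $\mu$ be the law of $\bX$ and $f=\E[Y|\bX]$. Let $M$ have the entries $\I(x_i=s)$, with rows $(i,s)$ and columns $\bx$ in the support of $\mu$. It has rank at most $qp+1$ and $p$ ones per column. Apply Lemma~\ref{lem:prox} to $v=\mu(f-\ell)$ and $\delta=\mu(|\ell|-1)_+$, and put $g=\ell+u/\mu$. At each point, $g$ lies between $\ell$ and $f$ at distance at least $(|\ell|-1)_+$ from $\ell$, so $|g|\le1$. Since $g-\ell$ is orthogonal to all additive functions, the distribution $\mu(\bx)(1+yg(\bx))/2$ belongs to $\cC(\bbP)$, and
\begin{align*}
\Var(g)&=\Var(\ell)+\E[g(g-\ell)]\\
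&\le\Var(\ell)+K\,\E(|\ell|-1)_+ .
\end{align*}
Finally, $|\E\ell|=1-2\pi$, so
\[
(|\ell|-1)_+\le(|\ell-\E\ell|-2\pi)_+\le\frac{(\ell-\E\ell)^2}{8\pi}.
\]
The theorem follows from \eqref{eq:var}.
\end{proof}

The matching example needs two definitions. A set $S\subseteq\bbX^p$ is \emph{rigid} if each distribution supported in $S$ is the only distribution on $\bbX^p$ with its pairwise marginals. A \emph{dependency} on $S$ is a function $\chi:S\to\reals$ with $\sum_{\bx}\chi(\bx)\phi(\bx)=0$ for all additive $\phi$. We call $(S,\chi,\bx_0)$ a \emph{rigid circuit of weight $W$} if $S$ is rigid, the dependencies on $S$ are exactly the multiples of $\chi$, the function $\chi$ has no zero on $S$, and
\[
\chi(\bx_0)=1,\qquad\|\chi\|_1=W.
\]

We build rigid sets from \emph{registers}. A register stores an element $t$ of a finite set $T$ in $\lceil|T|/q\rceil$ features. Each $t$ is assigned its own pair of a feature and a nonzero symbol, and the word $\langle t\rangle$ has that symbol in that feature and zeros elsewhere. Every function of $t$ is then an additive function of $\langle t\rangle$. The pairwise marginals show that no two features of a register are nonzero together, and that the assigned pairs have total probability one. So every distribution with the same marginals also carries a valid register. It follows that the set of values of two registers, or of a register and one more feature, is rigid. Further features can be added by Chow's argument \cite{chow}.

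\begin{lem}\label{lem:chow}
Let $S$ be rigid. Let $L_0,\ldots,L_q$ be additive functions such that $s\mapsto L_s(\bx)$ has a unique maximizer $g(\bx)$ for each $\bx\in S$. Then $\{(\bx,g(\bx)):\bx\in S\}$ is rigid.
\end{lem}
\begin{proof}
Let $(\bX,Z)$ have the pairwise marginals of a distribution on the new set. The law of $\bX$ is determined by rigidity, and $\E L_Z(\bX)=\sum_s\E[\I(Z=s)L_s(\bX)]$ is determined by the marginals. Hence $\E L_Z(\bX)=\E\max_sL_s(\bX)$, which forces $Z=g(\bX)$.
\end{proof}

For example, for any words $v_t$ of equal length, the set
\begin{equation}\label{eq:switch}
\{(\langle t\rangle,\sigma,\sigma v_t):t\in T,\ \sigma\in\{0,1\}\}
\end{equation}
is rigid. To append position $i$ of $\sigma v_t$, use $L_s=\I(v_t(i)=s)+2\,\I(s=0)\I(\sigma=0)$. The next lemma is our main construction.

\begin{lem}\label{lem:circuit}
For all $m\ge2$ and all $p$ above an absolute constant, $\bbX^p$ contains a rigid circuit of weight $W\ge(2^{-16}p)^{qp/2}$. It can be computed, with rational $\chi$, in time polynomial in $m$ and $p$.
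\end{lem}
\begin{proof}
See Appendices~\ref{app:words} and~\ref{app:circuit}.
\end{proof}

\begin{thm}\label{thm:lower}
For all $m\ge2$ and $p\ge p_0$, there is a balanced $\bbP$ with $\cC(\bbP)=\{\bbP\}$,
\[
\rho^*=1\qquad\text{and}\qquad\rlb\le(cp)^{-qp/4}.
\]
\end{thm}
\begin{proof}
Take a rigid circuit of weight $W$ in $\bbX^{p-1}$ and write $\bX=(\bX',Z)$. We describe a measure of total mass $W+2$, write $\int$ for integration against it, and let $\bbP$ be its normalization. For $\bx\in S\setminus\{\bx_0\}$, put mass $|\chi(\bx)|$ on
\[
(\bX',Z,Y)=(\bx,0,-\sign\chi(\bx)).
\]
Put mass $1$ on $(\bx_0,0,1)$ and mass $2$ on $(\bx_0,1,-1)$. Then $\int Y\I(\bX'=\bx)=-\chi(\bx)$ for all $\bx\in S$. Thus $Y$ is orthogonal to all additive functions of $\bX'$, and in particular $\bbP$ is balanced.

Consider any measure with the same pairwise marginals. By rigidity it has the same $\bX'$-marginal, and $\bx\mapsto\int Y\I(\bX'=\bx)$ is again a dependency on $S$. Therefore
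\begin{equation}\label{eq:theta}
\int Y\I(\bX'=\bx)=-\theta\chi(\bx),\qquad|\theta|\le1,
\end{equation}
where the bound on $\theta$ holds because each $\bx\ne\bx_0$ has mass $|\chi(\bx)|$. The marginals also show that $Z=1$ implies $\bX'=\bx_0$ and $Y=-1$. So \eqref{eq:theta} at $\bx_0$ gives $-\theta\le1-2$. Hence $\theta=1$, and the measure is the original one. Since $Y$ is a function of $\bX$ under this measure, $\rho^*=1$.

For every additive $\phi$,
\[
\int Y\phi=2\phi(\bx_0,0)-2\phi(\bx_0,1)\le\Big(6\int\phi^2\Big)^{1/2}.
\]
Hence $(\rlb)^2\le6/(W+2)$, and Lemma~\ref{lem:circuit} completes the proof.
\end{proof}

For balanced labels and $p\ge p_0$, the worst-case ratio therefore lies between $(cp)^{qp/4}$ and $(2p)^{qp/4}$. In the example, the label is independent of each of $X_1,\ldots,X_{p-1}$, and $X_p$ is nonzero only with probability $p^{-\Omega(mp)}$. The pairwise marginals nevertheless force the label to be a function of the features.

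\begin{rmk}
Some assumption on the label is needed. Let $p=m=2$, let $(1,1)$ have probability $\pi$, let the other three points be equally likely, and let $Y=1$ exactly at $(1,1)$. Then $\rho^*=1$, while $\rlb=O(\sqrt\pi)$ as $\pi\to0$.
\end{rmk}

\section{Minimum HGR correlation: computational complexity}\label{sec:hard}
We now show that no efficient method has a substantially better worst case than least squares.

\begin{thm}\label{thm:hard}
Fix $m\ge2$. Given a balanced distribution $\bbP$ as a list of atoms with rational probabilities written in binary, it is NP-hard to distinguish
\[
\rho^*=\rlb\le(cp)^{-qp/4}\qquad\text{from}\qquad\rho^*=1.
\]
\end{thm}

Thus, unless ${\rm P}={\rm NP}$, every polynomial-time lower bound on $\rho^*$ is at most $(cp)^{-qp/4}$ on some inputs with $\rho^*=1$ and arbitrarily large $p$. Deciding whether $\rlb$ is tight is also NP-hard, since the two cases are separated by asking whether $\rlb$ is both tight and less than one.

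The reduction uses a computation whose correctness is visible in the pairwise marginals while its witness is not. For $\bz\in\{0,1\}^9$, let $\lambda(\bz)=\sum_i(2z_i-1)$. Given a Boolean circuit $\Phi$, call $(\bz,\bw)$ \emph{admissible} if $|\lambda(\bz)|\ne3$ or $\Phi(\bw)=1$.

\begin{lem}\label{lem:mask}
There are random vectors $\bU_{\bz,\bw}\in\{0,1\}^{p_1}$, one for each admissible pair, with $p_1$ polynomial in the size of $\Phi$ and first nine coordinates equal to $\bz$, such that the following hold.
\begin{enumerate}
\item[(i)] At most one bit of $\bz$ is attached to each coordinate. The law of any one or two coordinates depends on $(\bz,\bw)$ only through their attached bits.
\item[(ii)] If $\Phi$ is unsatisfiable, then $|\lambda|\ne3$ almost surely under every distribution that has the pairwise marginals of a mixture of the $\bU_{\bz,\bw}$.
\item[(iii)] Given $\Phi,\bz,\bw$, one can list in polynomial time $N_0$ vectors whose empirical pairwise marginals are those of $\bU_{\bz,\bw}$. The number $N_0$ depends only on $\Phi$.
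\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:mask}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from the satisfiability of $\Phi$. Take a rigid circuit $(S,\chi,\bx_0)$ of weight $W\ge4$. Define two measures on $\{0,1\}^9$, uniform on each level of $\lambda$, by the following masses of the levels:
\[
\begin{array}{c|cccccc}
\lambda&-5&-3&-1&1&3&5\\\hline
\nu_0&3&0&7&6&0&3\\
\nu_1&0&9&1&0&9&0
\end{array}
\]
Under both, the integrals of $1,\lambda,\lambda^2$ are $19,-1,163$. Both are exchangeable, so they have the same pairwise marginals.

Define a measure on $(\bX',\bz,Y)$ as follows. Each $\bx\in S\setminus\{\bx_0\}$ has mass $|\chi(\bx)|$, with $\bz=\mathbf 1$ and $Y=-\sign\chi(\bx)$. On $\bX'=\bx_0$, let $\bz$ follow $\nu_0$ and let $Y=\sign\lambda$. The total mass is $W+18$. We have $\int\sign\lambda\,d\nu_0=-1$, $\int|\lambda|\,d\nu_0=43$ and $\sum_{\bx\neq\bx_0}\chi(\bx)=-1$. Hence, for all $\bx\in S$,
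\begin{equation}\label{eq:52}
\int Y\I(\bX'=\bx)=-\chi(\bx),\qquad\int Y\lambda=52.
\end{equation}
Given $(\bX',\bz,Y)$, draw $\bU$ from the law of $\bU_{\bz,\mathbf 0}$, which is defined because $|\lambda|\ne3$. Put $\bX=(\bX',\bU)$. The normalized measure is balanced. By (iii), we can list in polynomial time a distribution $\bbP$ with the same pairwise marginals.

\emph{Suppose that $\Phi$ is unsatisfiable.} Consider any measure with these marginals. As before, its $\bX'$-marginal is unchanged and \eqref{eq:theta} holds. The events $\{X'_i\ne(\bx_0)_i,\,z_j=0\}$ have mass zero, so $\lambda=9$ outside $E=\{\bX'=\bx_0\}$. Hence the integrals of $1,\lambda,\lambda^2$ over $E$ are still $19,-1,163$, and $\int_EY\lambda=52-9\theta$. By (ii), the odd integer $|\lambda|$ is never $3$, so $(|\lambda|-1)(|\lambda|-5)\ge0$. Therefore
\[
52-9\theta=\int_EY\lambda\le\int_E|\lambda|\le\int_E\frac{\lambda^2+5}{6}=43.
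\]
This forces $\theta=1$ and equality throughout. Thus $Y=\sign\lambda$ on $E$ and $Y=-\sign\chi(\bX')$ outside $E$, and $\rho^*=1$.

\emph{Suppose that $\Phi(\bw)=1$.} Let $\theta=26/(9W-4)\in(0,1)$, and define the affine function
\[
k(\lambda)=\frac{13+247\lambda}{774}-\frac{\theta(1+\lambda)}{18},
\]
whose slope $\beta$ is less than $1/3$. Direct substitution gives $|k|\le1$ at $\lambda=-3,-1,3$, and
\begin{gather*}
\int k\,d\nu_1=-\theta,\qquad\int k\lambda\,d\nu_1=52-9\theta,\\
k(9)=(26-5\theta)/9=\theta(W-1).
\end{gather*}
Put $\phi(\bx_0)=k(9)$ and $\phi(\bx)=-\theta\sign\chi(\bx)$ on the rest of $S$. The last identity says that $\sum\chi\phi=0$. Since $\chi$ spans the dependencies on $S$, the function $\phi$ extends to an additive function. So
\[
\ell(\bX',\bz)=\phi(\bX')+\beta(\lambda(\bz)-9)
\]
is additive, and it equals $k(\lambda)$ when $\bX'=\bx_0$.

In the measure on $(\bX',\bz)$, replace $\nu_0$ by $\nu_1$. Then $|\ell|\le1$ on the support, so we can draw $Y$ with conditional mean $\ell$. The new measure satisfies \eqref{eq:theta} and $\int Y\lambda=52$. Thus $Y$ remains orthogonal to all additive functions of $\bX'$, and by \eqref{eq:52} and exchangeability each $\int Yz_j$ is unchanged. All pairwise marginals of $(\bX',\bz,Y)$ are therefore preserved. Now draw $\bU$ from the law of $\bU_{\bz,\bw}$. By (i), the resulting distribution lies in $\cC(\bbP)$. Its conditional mean $\E[Y|\bX]=\ell$ is additive, so
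\begin{equation}\label{eq:yes}
(\rho^*)^2=(\rlb)^2=\E[Y\ell]=\frac{52\beta}{W+18}<\frac{18}{W+18}.
\end{equation}

Finally, choose $p=\max\{p_1^2,p_0\}$ and take the circuit of Lemma~\ref{lem:circuit} in $\bbX^{p-p_1}$. Its weight is at least $18(cp)^{qp/2}$.
\end{proof}

These instances have very small atoms. The next result gives the threshold for an ordinary data set, in which each point has probability $1/n$.

\begin{thm}\label{thm:data}
If $\bbP$ is the empirical distribution of $n$ points with balanced labels, then $\rho^*\le\sqrt n\,\rlb$. For each $n=4k+2$ with $k\ge2$, there is such a data set with $O(n)$ features, $\rho^*=1$ and $\rlb\le\sqrt{6/n}$. For fixed $m\ge2$ and $0<\epsilon<1/2$, given such a data set, it is NP-hard to distinguish $\rho^*=\rlb\le n^{-1/2+\epsilon}$ from $\rho^*=1$.
\end{thm}
\begin{proof}
If $|\ell|\le1$ at all data points, then $g=\ell$ in the proof of Theorem~\ref{thm:upper}, and $\rho^*=\rlb$. Otherwise $(\rlb)^2=\E\ell^2>1/n$. This proves the first claim.

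Let $v_0,\ldots,v_{k+1}\in\{0,1\}^k$ be the all-one word, the $k$ unit words and the zero word. Their affine dependencies are the multiples of $\gamma=(1,-1,\ldots,-1,k-1)$. So the set \eqref{eq:switch}, with $\chi(t,\sigma)=(2\sigma-1)\gamma_t$, is a rigid circuit of weight $4k$ with integer $\chi$. Using it in the proof of Theorem~\ref{thm:lower} gives the second claim.

Now use it in the proof of Theorem~\ref{thm:hard}. The size of each level of $\lambda$ divides $252$. So $\bbP$ is the empirical distribution of $n=N(W+18)$ points, where $N=252N_0$. In the satisfiable case, \eqref{eq:yes} gives $(\rlb)^2<18N/n$. Taking $k=(18N)^{\lceil1/(2\epsilon)\rceil}$ proves the third claim.
\end{proof}

\begin{rmk}
Theorem~4 of \cite{frkt}, restated in \cite{rft}, says that $\rlb$ is tight if and only if some least squares solution is a valid conditional mean on all of $\bbX^p$. This would be a polynomial-time test. The condition is sufficient, but it is not necessary. Let $m=2$, let $\bX$ take the values $(0,0),(1,0),(0,1)$ with probabilities $\frac12,\frac14,\frac14$, and let $Y=2(X_1+X_2)-1$. Then $\rlb=\rho^*=1$, but the unique additive fit equals $3$ at $(1,1)$. The proof of necessity in \cite{frkt} evaluates a conditional expectation at points that may have probability zero. By Theorem~\ref{thm:hard}, no other polynomial-time test can replace it unless ${\rm P}={\rm NP}$.
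\end{rmk}

\section{Minimum HGR correlation: sample complexity}\label{sec:samples}
We finally remove all limits on computation. Let $n^*(m,p)$ be the least number of independent samples of $(\bX,Y)$ from which some estimator finds $\rho^*(\bbP)$ to within $1/4$, with probability at least $2/3$, for every $\bbP$ with $\bbP(Y=1)\in[1/3,2/3]$.

For comparison, the function
\[
\Psi(\bbQ)=\sum_{\bx}\frac{(\bbQ(\bx,1)-\bbQ(\bx,-1))^2}{\bbQ(\bx,1)+\bbQ(\bx,-1)}
\]
has partial derivatives in $[-3,1]$, and $\rho^2=1-(1-\Psi)/\Var(Y)$. If $|\E Y|\le1/2$ under both $\bbQ$ and $\bbQ'$, it follows that
\begin{equation}\label{eq:lip}
|\rho(\bbQ)^2-\rho(\bbQ')^2|\le6\,\|\bbQ-\bbQ'\|_1 .
\end{equation}
The empirical distribution $\hat\bbP$ of $n$ samples satisfies $\E\|\hat\bbP-\bbP\|_1\le\sqrt{2m^p/n}$. So $O(m^p)$ samples determine both $\bbP$ and its own HGR correlation to constant accuracy. The minimum over $\cC(\bbP)$ needs far more.

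\begin{thm}\label{thm:samples}
There are absolute constants $c_1,c_2>0$ such that, for all $m\ge2$ and $p\ge p_0$,
\[
p^{c_1m^2p^2}\le n^*(m,p)\le p^{c_2m^2p^2}.
\]
The upper bound is attained by the estimator $\rho^*(\hat\bbP)$, which uses only the empirical pairwise marginals.
\end{thm}
\begin{proof}
The matrix that maps a distribution to its pairwise marginals has $\binom{p+1}{2}\le p^2$ ones per column and rank at most $m^2p^2$. So Lemma~\ref{lem:prox} applies with $K=(m^2p^2+1)p^{m^2p^2}$. Given $\bbP$, $\bbP'$ and $\bbQ\in\cC(\bbP)$, let $R=\bbQ+\bbP'-\bbP$. This signed measure has the pairwise marginals of $\bbP'$, and its negative part $\delta$ satisfies $\|\delta\|_1\le\|\bbP-\bbP'\|_1$. Apply the lemma to $\delta$ and $v=\bbP'-R$. Then $R+u$ is nonnegative, belongs to $\cC(\bbP')$, and is within $(K+1)\|\bbP-\bbP'\|_1$ of $\bbQ$. If $|\E Y|\le1/2$ under $\bbP$ and $\bbP'$, then \eqref{eq:lip} and symmetry give
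\[
|\rho^*(\bbP)^2-\rho^*(\bbP')^2|\le6(K+1)\|\bbP-\bbP'\|_1 .
\]
Taking $\bbP'=\hat\bbP$ and using Markov's inequality, we see that $O(K^2m^p)$ samples suffice.

For the lower bound, Appendix~\ref{app:samples} constructs $\bbP_1$ and $\bbP'$ with label probabilities in $[1/3,2/3]$ such that $\rho^*(\bbP_1)\le0.1$ and $\rho^*(\bbP')\ge0.9$. Their total variation distance is at most $1/H$, where $H=p^{\Omega(m^2p^2)}$. A successful estimator requires their $n$-fold products to be at distance at least $1/3$. Hence $n\ge H/3$.
\end{proof}

\begin{rmk}
All the lower bounds are worst-case statements, and the constructions use pairwise marginals with zero entries. They leave room for better guarantees on marginals that are far from the boundary. We have not optimized $c$, and the best constant in the base of the ratio remains open.
\end{rmk}

\appendices

\section{Ill-conditioned words}\label{app:words}
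For a word $v$ over $\bbX$, let $\iota(v)$ be the $0/1$ vector with entries $\I(v(i)=s)$, $s\ne0$. The additive functions of $v$ are the affine functions of $\iota(v)$. The following lemma adapts the triangular construction of \cite{hastad,av} to larger alphabets. We give the proof because we need the form of the words.

\begin{lem}\label{lem:words}
Let $h$ be a positive multiple of $4$. There are $2qh+1$ words in $\bbX^{2h}$ such that the linear dependencies of their vectors $\iota(v)$ are the multiples of one vector $\gamma$. Two of the words, $v^{\rm in}$ and $v^{\rm out}$, are nonzero, have disjoint supports, and satisfy
\[
\gamma(v^{\rm in})=1,\qquad\gamma(v^{\rm out})=G\ge(2^{-13}h)^{qh}.
\]
\end{lem}
\begin{proof}
Write $h=\sum_in_i$ with $n_i=4^{d_i}$ and $d_i\ge1$, using each power at most three times. Divide the $2h$ positions into \emph{blocks}, two of size $n_i$ for each $i$. Index the positions in a block of size $4^d$ by $\xi\in\{0,1\}^{2d}$. For nonempty $\alpha\subseteq\{1,\ldots,2d\}$, let $\fAND_\alpha(\xi)$ and $\fXOR_\alpha(\xi)$ be the product and the parity of the bits in $\alpha$. Then
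\begin{equation}\label{eq:xor}
\fXOR_\alpha=\sum_{\emptyset\ne\beta\subseteq\alpha}(-2)^{|\beta|-1}\fAND_\beta .
\end{equation}
A \emph{layer} $l$ is a block together with a nonzero symbol. Let $[f]_l\in\reals^{2qh}$ have the entries $f(\xi)$ in layer $l$ and zeros elsewhere.

List all pairs $(\alpha,l)$ as $(\alpha_j,l_j)$, $1\le j\le J$. Sort them first by $i$, then by $\alpha$ in an order of nondecreasing size, then by symbol, and finally by block. Consecutive entries lie in different blocks, and so do the first and the last. The vectors
\[
e_j=(-1)^{|\alpha_j|-1}[\fAND_{\alpha_j}]_{l_j},
\]
together with the vectors $[1]_l$, form a basis of $\reals^{2qh}$. By \eqref{eq:xor}, the vector $b_j=[\fXOR_{\alpha_j}]_{l_j}$ equals $2^{|\alpha_j|-1}e_j$ plus a nonnegative combination of $e_1,\ldots,e_{j-1}$. Let $a_j=[\fAND_{\alpha_j}]_{l_j}$ if $|\alpha_j|$ is even, and $a_j=[1-\fAND_{\alpha_j}]_{l_j}$ otherwise. Then $a_j=-e_j$ modulo the span of the $[1]_l$.

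Our words are those whose vectors are the $[1]_l$ and
\[
r_j=b_j+a_{j+1},\qquad0\le j\le J,
\]
where $b_0=a_{J+1}=0$. Each $r_j$ does represent a word, since its two summands lie in different blocks. By triangularity, the $[1]_l$ and $r_0,\ldots,r_{J-1}$ form a basis. So there is a unique dependency $\gamma$ with coefficient $1$ on $r_J$, and it spans all dependencies. Let $v^{\rm in}$ and $v^{\rm out}$ be the words of $r_J$ and $r_0$.

Define a linear functional $\psi$ by $\psi([1]_l)=0$, $\psi(e_1)=1$ and $\psi(e_{j+1})=\psi(b_j)$. It equals $-1$ on $r_0$ and vanishes on all our other vectors except $r_J$. By induction all $\psi(e_j)$ are positive, and
\[
G=\psi(b_J)\ge\prod_j2^{|\alpha_j|-1}\ge\prod_i(n_i/4)^{qn_i}.
\]
For the last step, note that a layer of size $n$ contributes $\frac n2\log_2n-n+1$ to $\sum_j(|\alpha_j|-1)$, and that each $i$ has $2q$ layers. Finally, the largest $n_i$ exceeds $h/4$, so
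\[
\sum_in_i\log_2\frac h{n_i}\le3h\sum_{j\ge0}2(j+1)4^{-j}<11h .
\]
This gives $G\ge(2^{-13}h)^{qh}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:circuit}}\label{app:circuit}
We embed the words of Lemma~\ref{lem:words} in a rigid set. The value $h<p/2$ is chosen below.

\emph{Short descriptions.} On a block of size $4^d$, each of these words, and also the zero word, has the form $s\cdot f$ with $s\in\bbX$ and
\[
f\in\{1,\ \fAND_\alpha,\ 1-\fAND_\alpha,\ \fXOR_\alpha\}.
\]
We claim that there is a fixed list of $3^d+2d+1$ functions of $\xi$ such that each such $f$ equals $\I(F>0)$ for a nowhere vanishing integer combination $F$ of the list, with coefficients of size $2^{O(d)}$. For the first three types, take $F=1$ or $F=\pm(1-2\sum_{i\in\alpha}(1-\xi_i))$. For parities we use the known tensor power bound on the sign-rank of Hadamard matrices (see, e.g., \cite{forster}). The matrix
\[
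\Gamma=\begin{pmatrix}3&1&1&1\\1&-1&3&-1\\1&3&-1&-1\\1&-1&-1&3\end{pmatrix}
\]
has the sign pattern $(-1)^{\alpha\cdot\xi}$, $\alpha,\xi\in\{0,1\}^2$. Its rows are integer combinations of $(1,1,0,0)$, $(1,0,1,0)$ and $(1,0,0,1)$. So row $\alpha$ of $-\Gamma^{\otimes d}$ is an integer combination of $3^d$ fixed vectors, with coefficients at most $3^d$ in absolute value. It is positive where $\fXOR_\alpha=1$ and negative elsewhere. This proves the claim.

The \emph{description} $D(v)$ of a word lists, for each block, the symbol $s$ and the binary digits of the coefficients of $F$, shifted by a fixed offset to be nonnegative. Since $\log_43<0.8$, its length is
\[
R=O\Big(\sum_id_i3^{d_i}\Big)=O(p^{0.8}).
\]
For each block and each position $\xi$ in it, $F(\xi)$ is an additive function of $D(v)$.

\emph{The points.} Let $A=\lceil p^{0.1}\rceil$ and $B=q\lceil p^{0.9}\rceil$. Assign the $2qh+1$ words to distinct pairs $(a,b)$ with $1\le a\le A$ and $1\le b\le B$. Write $v_{ab}$ for the word assigned to $(a,b)$, and put $v_{ab}=0$ for unused pairs and for $a=0$. For $0\le a\le A$, $1\le b\le B$ and $\sigma\in\{0,1\}$, the point $\bx(a,b,\sigma)$ consists of
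\begin{itemize}
\item the two registers $\langle a\rangle$ and $\langle(b,\sigma)\rangle$;
\item $A$ \emph{slots} of length $R$, all zero except that slot $a$ holds $D(v_{ab})$ when $a\ne0$;
\item the \emph{data} $\sigma v_{ab}$.
\end{itemize}
The registers and slots occupy $O(p^{0.9})$ features. So we can choose $h$ with $2h=p-O(p^{0.9})$ and pad the points with zeros to length $p$.

\emph{Rigidity.} The values of the two registers form a rigid set, and we append the other features one at a time by Lemma~\ref{lem:chow}. For position $i$ of slot $a'$, use
\[
L_s=\I(D(v_{a'b})_i=s)+2\,\I(s=0)\I(a\ne a').
\]
This is a function of $b$ plus a function of $a$, so it is additive.

Let $D$ denote $D(v_{ab})$ if $a\ne0$, and the zero string if $a=0$. Every additive function $\omega$ of $D$ is an additive function of the slots, because
\[
\omega(D)=\omega(0)+\sum_{a'=1}^A\big(\omega(\text{slot }a')-\omega(0)\big).
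\]
For a data position $\xi$, let $s'$ and $F(\xi)$ be the symbol and the value read from $D$ for its block. Use $L_0=0$ and, for $s\ne0$,
\[
L_s=F(\xi)-M\big(\I(s'\ne s)+\I(\sigma=0)\big),
\]
where $M$ exceeds all values of $|F(\xi)|$. These functions are additive. The unique maximizer is $s'$ if $s'\ne0$, $\sigma=1$ and $F(\xi)>0$, and it is $0$ otherwise. This is the required data symbol. Hence the set of all points $\bx(a,b,\sigma)$ is rigid, and so is each of its subsets.

\emph{The circuit.} For each assigned pair $(a,b)$, put the weights $\gamma(v_{ab})\cdot(1,-1,-1,1)$ on
\[
\bx(a,b,1),\quad\bx(a,b,0),\quad\bx(0,b,1),\quad\bx(0,b,0).
\]
Constants and additive functions of the registers and slots cancel within each quadruple. The data contribute $\sum\gamma(v_{ab})\iota(v_{ab})=0$. So the sum of these weights is a dependency. It has coefficient $1$ at the point $\bx_0$ whose data is $v^{\rm in}$.

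Thus $(1,\iota(\bx_0))$ lies in the span of the vectors $(1,\iota(\bx))$ of the other points. Express it in a basis chosen from them, and let $S$ consist of $\bx_0$ and the points with nonzero coefficients. This gives a rigid circuit $(S,\chi,\bx_0)$. The words and points are explicit, so Gaussian elimination finds it in polynomial time. On the data features, $\chi$ induces a dependency of the words of Lemma~\ref{lem:words} with coefficient $1$ on $v^{\rm in}$, which must be $\gamma$. Therefore, for $p$ above an absolute constant,
\[
W\ge G\ge(2^{-15}p)^{qp/2-O(qp^{0.9})}\ge(2^{-16}p)^{qp/2}.
\]
\hfill$\square$

\section{Proof of Lemma~\ref{lem:mask}}\label{app:mask}
We split wires into shares as in private circuits \cite{isw}, and check sums as in the dining cryptographers protocol \cite{chaum}. All sums in this section are over $\mathbb F_2$.

\emph{The checks.} Take a NAND circuit of polynomial size that tests whether $(\bz,\bw)$ is admissible. Its accepting computations are the solutions of the following equations in the wire values: $y_i+z_i=0$ for the nine wires carrying $\bz$, $y_k+y_iy_j+1=0$ for each gate, and $y_{\rm out}+1=0$. Discard wires that occur in no equation. Replace each $y_i$ by a sum of five \emph{shares} and expand. Each equation becomes $h_1+\cdots+h_M=0$ with $6\le M\le31$, where each term is $1$, a bit of $\bz$, or a product of at most two shares.

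For each equation, introduce an \emph{edge bit} $e_{ab}=e_{ba}$ for each edge of the complete graph on its terms, and the $M$ \emph{checks}
\[
h_a=\sum_{b\ne a}e_{ab},\qquad1\le a\le M.
\]
Since the graph is connected, these checks have a solution in the edge bits exactly when $\sum_ah_a=0$. The \emph{scope} of a check is the set of at most $32$ variables occurring in it.

The vector $\bU$ consists of $\bz$, the shares, the edge bits, and an indicator for each satisfying assignment to the scope of each check. To draw $\bU_{\bz,\bw}$, run the circuit and choose the shares of each wire uniformly subject to their sum. Then choose the edge bits of each equation uniformly among the solutions of its checks. These choices are made independently for different wires and for different equations.

\emph{Proof of (i).} Each coordinate is a function of the scope of some check. Fix such a check, and attach to the coordinate the bit of $\bz$ in that scope, if there is one. Now consider one or two checks. Their terms involve at most four shares, which are independent fair bits whatever $(\bz,\bw)$ is. It remains to show that, given $\bz$ and all shares, the law of the edge bits in these checks depends only on the values of their own terms.

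Different equations can be treated separately. In one equation, let $h$ and $h'$ be two vectors of term values that have sum zero and agree at the chosen checks. The complete graph on the remaining terms is connected. So it has an edge set whose odd-degree vertices are exactly the support of $h+h'$. Flipping these edges is a bijection from the solutions for $h$ to those for $h'$, and it preserves the edge bits of the chosen checks.

\emph{Proof of (ii).} The pairwise marginals show that the indicators of each check are mutually exclusive and have total probability one. They also show that each indicator implies the corresponding value of every variable in the scope. Hence all checks hold almost surely. The sums of the shares then form an accepting computation on some input $(\bz,\bw)$. If $\Phi$ is unsatisfiable, this implies $|\lambda(\bz)|\ne3$.

\emph{Proof of (iii).} For fixed $(\bz,\bw)$, the vector is a function of independent fair bits: four shares per wire and, for each equation, the edge bits outside a fixed spanning tree. Any two coordinates depend on at most $k$ of these bits, for an absolute constant $k$. Replace the bits by a $k$-wise independent sample space of polynomial size \cite{abi}.\hfill$\square$

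\section{Construction for Theorem~\ref{thm:samples}}\label{app:samples}
We chain $\Omega(mp)$ copies of the dependency in Lemma~\ref{lem:words} through the slices of a three-way table. Relations among the slices of such tables are a known source of large coefficients \cite{bo}.

\emph{The table.} Let $h=4\lfloor p/32\rfloor$, and let $k$ be the largest odd integer not exceeding $qp/8$. We use a set $T$ of \emph{tags}, each carrying a word $v_t$. The tags $t_0,\ldots,t_k$ carry $v^{\rm in}$ at even indices and $v^{\rm out}$ at odd indices. There is one \emph{ordinary} tag for each of the other $2qh-1$ words of Lemma~\ref{lem:words}. Two more tags $t_{\rm zero}$ and $t_{\rm sum}$ carry $0$ and $v^{\rm in}+v^{\rm out}$. Define subsets $T_0,\ldots,T_k$ of $T$ as follows:
\begin{itemize}
\item for odd $j$, $T_j$ consists of $t_{j-1}$, $t_j$, $t_{\rm zero}$ and the ordinary tags;
\item for even $j\ge2$, $T_j=\{t_{j-1},t_j,t_{\rm sum},t_{\rm zero}\}$;
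\item $T_0=T\setminus\{t_1,\ldots,t_{k-1}\}$.
\end{itemize}
Consider the arrays $\tau(t,j)$ that vanish for $t\notin T_j$ and satisfy
\begin{align}
\textstyle\sum_t\tau(t,j)\,(1,\iota(v_t))&=0\quad\text{for all }j,\label{eq:col}\\
\textstyle\sum_j\tau(t,j)&=0\quad\text{for all }t.\label{eq:row}
\end{align}
For odd $j$, \eqref{eq:col} says that $\tau(\cdot,j)$ is a multiple of $\bar\gamma$, the extension of $\gamma$ by the value $-\sum\gamma$ at $t_{\rm zero}$. For even $j\ge2$, it says that $\tau(\cdot,j)$ is a multiple of $(1,1,-1,-1)$. Equation \eqref{eq:row} at $t_1,\ldots,t_{k-1}$ determines each multiple from the preceding one. At the other tags it determines $\tau(\cdot,0)$, and then \eqref{eq:col} for $j=0$ follows by summation. So the solutions form a line.

Let $\tau$ be the solution with $\tau(t_0,1)=1$, so that $\tau(t_1,1)=G$. The norm $\|\tau(\cdot,j)\|_1$ equals $G^{(j-1)/2}\|\bar\gamma\|_1$ for odd $j$ and $4G^{j/2}$ for even $j\ge2$. Since $\|\bar\gamma\|_1\ge G\ge2$,
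\begin{gather}
H\triangleq\|\tau(\cdot,k)\|_1\ge G^{(k+1)/2}=p^{\Omega(m^2p^2)},\nonumber\\
\sum_{0<j<k}\|\tau(\cdot,j)\|_1\le10H/G.\label{eq:light}
\end{gather}

\emph{The distributions.} For $\theta\in\{0,1\}$, let $\bbP_\theta$ give the triple $(t,j,\sigma)$, where $\sigma\in\{0,1\}$, the probability
\begin{equation}\label{eq:ptheta}
\frac{|\tau(t,j)|+\theta(2\sigma-1)\tau(t,j)}{2\|\tau\|_1}.
\end{equation}
Put $(j',Y)=(k,1)$ if $j=0$, and $(j',Y)=(j,-1)$ otherwise. The features are
\[
\bX=(\langle t\rangle,\ \sigma,\ \sigma v_t,\ \langle j'\rangle).
\]
There are at most $4h+2k/q+5\le p$ of them, and we pad with zeros. The laws of $(t,j)$ under $\bbP_0$ and $\bbP_1$ agree. By \eqref{eq:row}, so do the laws of $(t,\sigma)$. By \eqref{eq:col}, so do the joint laws of $j$ with $\sigma$ and of $j$ with each position of $\sigma v_t$. Hence $\bbP_0\in\cC(\bbP_1)$.

Let $\bbP'$ be obtained from $\bbP_1$ by moving the mass of the triple $(t_0,1,1)$ to $(t_0,1,0)$. The total variation distance between them is $1/\|\tau\|_1\le1/H$.

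\emph{The class of $\bbP'$ is a singleton.} Let $\bbQ\in\cC(\bbP')$. Since the set \eqref{eq:switch} is rigid, the first three parts of $\bX$ have the same law under $\bbQ$ as under $\bbP'$. The last register is valid, and $Y=1$ implies $j'=k$. So $\bbQ$ is also a distribution of triples $(t,j,\sigma)$. The indicator of each value of $j$ is an additive function of $(\bX,Y)$; for example, $\I(j=k)=\I(j'=k)-\I(Y=1)$. Its products with the indicators of $t$, with $\sigma$, and with the entries of $\iota(\sigma v_t)$ therefore have the same expectations under $\bbQ$ and $\bbP'$. It follows that the law of $(t,j)$ is unchanged, and that
\[
\Delta(t,j)=\bbQ(t,j,1)-\bbP'(t,j,1)
\]
vanishes for $t\notin T_j$ and solves \eqref{eq:col} and \eqref{eq:row}. So $\Delta$ is a multiple of $\tau$. Under $\bbP'$, we have $\sigma=0$ at $(t_0,1)$ and $\sigma=1$ at $(t_1,1)$. Hence $\Delta(t_0,1)\ge0\ge\Delta(t_1,1)$. Both entries of $\tau$ are positive, so $\Delta=0$ and $\bbQ=\bbP'$.

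\emph{The correlations.} Define an array $\bar\tau$ by $\bar\tau(\cdot,k)=\tau(\cdot,k)$, $\bar\tau(\cdot,0)=-\tau(\cdot,k)$, and zero elsewhere. Let $\bar\bbP_\theta$ be given by \eqref{eq:ptheta} with $\bar\tau$ in place of $\tau$. By \eqref{eq:row} and \eqref{eq:light}, $\|\tau-\bar\tau\|_1\le20H/G$. So $\|\bbP_0-\bar\bbP_0\|_1$ and $\|\bbP'-\bar\bbP_1\|_1$ are $O(1/G)$. Both $\bar\bbP_\theta$ are balanced. Under $\bar\bbP_0$ the label is independent of $\bX$, and under $\bar\bbP_1$ it is a function of $(t,\sigma)$. By \eqref{eq:lip},
\begin{gather*}
\rho^*(\bbP_1)^2\le\rho(\bbP_0)^2=O(1/G),\\
\rho^*(\bbP')^2=\rho(\bbP')^2\ge1-O(1/G).
\end{gather*}
For $p\ge p_0$ this gives $\rho^*(\bbP_1)\le0.1$ and $\rho^*(\bbP')\ge0.9$, and the label probabilities of both distributions lie in $[1/3,2/3]$.\hfill$\square$

\end{document}
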